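# On the Simultaneous Error of Order Restricted Estimators of Distribution Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $k$ continuous distribution functions are stochastically ordered, or are symmetric about known centers and ordered by peakedness. The usual restricted estimators are known to improve asymptotically on the unrestricted ones at each single point. Here the errors are compared over the whole line, one population at a time. Under monotone likelihood ratios, the error for the first and for the last population is asymptotically stochastically no larger than that of the empirical distribution function, in every supremum norm with a positive continuous weight on the probability scale. This holds uniformly in $k$, in the distributions, and in the other sample sizes. For two samples, a version whose pooling weights depend on the band width gives exact dominance for the Kolmogorov band at all sample sizes. Without monotone likelihood ratios the comparison can be reversed. For a fixed pair with comparable sample sizes, the first member being strictly increasing, its estimator dominates for all weights if and only if the two functions coincide or never touch. The least favorable limit law of the Kolmogorov error is found for every $k$ and every population.

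*Keywords and phrases:* Confidence bands, Isotonic regression, Peakedness, Stochastic order, Total positivity

**Contents**

1. Introduction
2. The Estimators and Their Finite Sample Properties
3. Asymptotics
4. Examples with Peakedness Ordered Distributions
5. Conclusions

## 1. Introduction

The stochastic order of Lehmann (1955) compares distributions by location, and the peakedness order of Birnbaum (1948) compares them by spread. For distributions symmetric about zero, the second is the stochastic order of the absolute values. Such orders are often known before any data are collected. In linkage studies, for example, the difference between the phenotypes of two siblings is expected to be more concentrated when they share more alleles.

Empirical distribution functions need not respect a known order. A simple remedy is to pool the samples wherever the order is violated. This idea goes back to Hogg (1965). It was developed by Rojo (2004) for two samples and by El Barmi and Mukerjee (2005) for $k$ samples. Lo (1987) used instead the maximum and the minimum of two empirical distribution functions. Versions for symmetric distributions ordered by peakedness were studied by Rojo and Batún-Cutz (2009) and by El Barmi and Mukerjee (2009).

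One would like to know that imposing a true constraint makes the estimate of each distribution more accurate. Pooling does not increase the largest of the $k$ supremum errors, but this says little about a given population. The main result for a given population is pointwise. Lee (1981) showed that isotonic regression reduces the mean squared error of each of $k$ ordered normal means, and Kelly (1989) showed that it makes each absolute error stochastically smaller; see also Hwang and Peddada (1994). Kelly's theorem applies to the limit distribution of the restricted estimators at a fixed point.

After making this application, in the wider setting of cumulative incidence functions, El Barmi, Kochar and Mukerjee (2008, Section 2.3) point to "a possible increase of confidence coefficients" when a band of given width is centered at the restricted estimator. Kelly's theorem cannot decide this, since a band involves the joint law of the errors at all points. There is a further difficulty, stressed by Rojo and Batún-Cutz (2009): the error process is not tight when two distribution functions meet and then separate.

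The goal of this paper is to decide when the whole estimated curve is improved. The findings are these.

1. Under monotone likelihood ratios, Kelly's theorem has a simultaneous version for the first and last populations, and so for both populations when $k=2$. It holds for bands of any positive continuous shape, and only the size of the sample in question has to grow (Theorem 3.1). There are exact versions for normal vectors and for two samples (Theorems 2.1 and 2.2).
2. For a fixed pair with comparable sample sizes, the first member being strictly increasing, simultaneous dominance fails exactly when the functions meet and separate. A single point of contact reverses the comparison for every band (Theorem 3.2).
3. Over all ordered configurations, the limiting noncoverage of a Kolmogorov band is multiplied by a worst-case factor that tends, at high confidence, to $3/2$ for an end population and to $2$ for an interior one (Theorem 3.3).

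For interior populations, dominance is proved only under the extra conditions of Corollary 1.

The method is to condition on the differences between the samples and then truncate, as in Stein (1964) and Brewster and Zidek (1974). In one dimension the truncation helps because of unimodality. For a curve that reason is not available, and the four functions theorem takes its place.

Section 2 defines the estimators and contains the finite sample results. Section 3 gives the asymptotic theory, and Section 4 applies it to peakedness.

## 2. The Estimators and Their Finite Sample Properties

### 2.1. Definition of the Estimators

Take independent samples of sizes $n_1,\dots,n_k$ from continuous distribution functions
$$F_1\ge F_2\ge\dots\ge F_k. \tag{2.1}$$
Let $\mathbb F_j$ be the empirical distribution function of sample $j$. Let $C_{r,s}$ be that of the pooled samples $r,\dots,s$, and let $N_{r,s}=n_r+\dots+n_s$. The restricted estimators are
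$$\widehat F_i=\min_{r\le i}\max_{s\ge i}C_{r,s}. \tag{2.2}$$
At each point this is the nonincreasing least squares fit to $\mathbb F_1,\dots,\mathbb F_k$ with weights $n_j$. In particular $\widehat F_1=\max_sC_{1,s}$.

Several results use the following strengthening of (2.1), which allows some or all of the $F_j$ to be equal.

**(LR)** The $F_j$ have densities $f_j$ with respect to a common measure. These are positive on the same set, and on that set each $f_{j+1}/f_j$ is nondecreasing.

Under (LR), $F_j=\Psi_j\circ F_1$, where $\Psi_j$ is a distribution function on $[0,1]$ with a nondecreasing density.

Write each observation in sample $j$ as $F_j^{-1}(U)$, with independent uniform variables $U$. Let $\Gamma_{r,s}$ be the empirical distribution function of the uniforms belonging to samples $r,\dots,s$. If $r\le i\le s$ and $F_r=F_s$, then (2.1) and (2.2) give
$$\min_{r'\le i}\Gamma_{r',s}(F_i)\ \le\ \widehat F_i\ \le\ \max_{s'\ge i}\Gamma_{r,s'}(F_i). \tag{2.3}$$
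The choice $r=s=i$ is always allowed.

Throughout, $\|\cdot\|$ is the supremum norm. Inequalities, absolute values, maxima $\vee$ and minima $\wedge$ of vectors or functions are taken pointwise. The letter $K$ denotes an absolute constant whose value may change.

### 2.2. A Truncation Inequality

The four functions theorem (Ahlswede and Daykin, 1978; Karlin and Rinott, 1980, Theorem 2.1) states that if nonnegative measurable functions on $\mathbb R^d$ satisfy
$$g_1(x)g_2(x')\le g_3(x\vee x')g_4(x\wedge x')\quad\text{for all }x,x',$$
then $\int g_1\int g_2\le\int g_3\int g_4$. A density $p$ is MTP$_2$ if this hypothesis holds with all four functions equal to $p$.

Let $\mathcal Y$ be a set of vectors closed under $\vee$ and $\wedge$. For $y\in\mathcal Y$, let $R(y)\subset\mathbb R^d$ be a product of closed intervals, each endpoint being a nondecreasing function of a single coordinate of $y$.

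**Lemma 1.** *Let $P_0$ have an MTP$_2$ density $p_0$. Let the probability measures $P$ and $Q$ have densities $hp_0$ and $gp_0$, where $h$ is nondecreasing and $g$ is nonincreasing on $\{p_0>0\}$.*

*(i) For all $y,y'\in\mathcal Y$,*
$$P(R(y))\,Q(R(y'))\le P(R(y\vee y'))\,Q(R(y\wedge y')).$$

*(ii) If $y^*$ maximizes $P_0(R(y))$ over $\mathcal Y$, then for all $y\in\mathcal Y$,*
$$P(R(y\vee y^*))\ge P(R(y)),\qquad Q(R(y\wedge y^*))\ge Q(R(y)).$$

*Proof.* (i) If $x\in R(y)$ and $x'\in R(y')$, then $x\vee x'\in R(y\vee y')$ and $x\wedge x'\in R(y\wedge y')$. Also
$$(hp_0)(x)\,(gp_0)(x')\le(hp_0)(x\vee x')\,(gp_0)(x\wedge x').$$
Apply the four functions theorem to the densities multiplied by the indicators of the four rectangles.

(ii) If $P_0(R(y^*))=0$, all the probabilities vanish. Otherwise, (i) with $Q=P_0$ gives
$$P(R(y))P_0(R(y^*))\le P(R(y\vee y^*))P_0(R(y\wedge y^*))\le P(R(y\vee y^*))P_0(R(y^*)),$$
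and we may cancel. The second inequality follows in the same way from (i) with $P=P_0$. ∎

### 2.3. Ordered Normal Mean Vectors

The next theorem is the simultaneous form of Kelly's theorem for an end population. Its hypothesis on the means says that the likelihood ratio of $N_d(\theta_1,\Sigma)$ to $N_d(\theta_j,\Sigma)$ is nondecreasing.

**Theorem 2.1.** *Let $\Sigma$ be positive definite, with all off-diagonal entries of $\Sigma^{-1}$ nonpositive. Let $X_j\sim N_d(\theta_j,\Sigma/w_j)$, $1\le j\le k$, be independent, with $\Sigma^{-1}(\theta_1-\theta_j)\ge0$ for every $j$. Put*
$$A_s=\frac{w_1X_1+\dots+w_sX_s}{w_1+\dots+w_s},\qquad T_s=A_1\vee\dots\vee A_s.$$
*Then the following hold for every $c\in(0,\infty)^d$.*

*(i) $P(|T_s-\theta_1|\le c)$ is nondecreasing in $s$. In particular,*
$$P(|T_k-\theta_1|\le c)\ge P(|X_1-\theta_1|\le c).$$

*(ii) If $w_2\ge w_1$, then $P(|X_1\vee X_2-\theta_1|\le c)\ge P(|X_1-\theta_1|\le c)$.*

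*Proof.* (i) Fix $s\ge2$. The vector $Y=T_{s-1}-A_s$ is a function of the contrasts $X_j-A_s$, $j\le s$. It is therefore independent of $\xi=\theta_1-A_s$. We have
$$T_{s-1}-\theta_1=Y-\xi,\qquad T_s-\theta_1=(Y\vee0)-\xi.$$
The law $P_\xi$ of $\xi$ is $N_d(b,v\Sigma)$, where $v=1/(w_1+\dots+w_s)$ and $\Sigma^{-1}b\ge0$.

Let $P_0=N_d(0,v\Sigma)$ and $R(y)=[y-c,y+c]$. The density of $P_0$ is MTP$_2$, because the mixed second derivatives of its logarithm are nonnegative. The ratio $dP_\xi/dP_0$ is proportional to $\exp(x^\top\Sigma^{-1}b/v)$ and so is nondecreasing. By the theorem of Anderson (1955), $P_0(R(y))$ is largest at $y=0$. Lemma 1(ii) now gives
$$P_\xi(R(y\vee0))\ge P_\xi(R(y))\quad\text{for every }y. \tag{2.4}$$
Integrate with respect to the law of $Y$.

(ii) Take $s=2$ and write $u(y)=P_\xi(R(y))$. Lemma 1(i), with $Q=N_d(-b,v\Sigma)$ and $y'=-y$, gives $u(y)^2\le u(|y|)^2$. With $\lambda=w_1/w_2\le1$,
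$$X_1\vee X_2-A_2=Y\vee(-\lambda Y)=\tfrac{1+\lambda}2|Y|+\tfrac{1-\lambda}2Y.$$
The function $u$ is log-concave (Prékopa, 1973), so its value at this point is at least $u(Y)$. Integrate again. ∎

The condition $w_2\ge w_1$ is needed in (ii). For $d=1$ and equal means, the noncoverage probability of $X_1\vee X_2$ is the average of those of $X_1$ and $X_2$. The other two hypotheses are exactly what the conditional inequality (2.4) requires.

**Proposition 1.** *Let $P_\xi=N_d(b,\Sigma)$ with $\Sigma$ positive definite. Then (2.4) holds for every $c$ if and only if $\Sigma^{-1}b\ge0$ and the off-diagonal entries of $\Sigma^{-1}$ are nonpositive.*

*Proof.* Sufficiency was shown above. Conversely, let $q(x)=x^\top\Sigma^{-1}x$. Letting $c\to0$ in (2.4) gives $q((y\vee0)-b)\le q(y-b)$. Let $e_j$ be a coordinate vector, let $z\ge0$ have $z_j=0$, and take $y=z-\eta e_j$. As $\eta\downarrow0$ we obtain $(\Sigma^{-1}b)_j\ge(\Sigma^{-1}z)_j$. The choice $z=0$ gives the first condition. The choice $z=ae_l$, with $l\ne j$ and $a\to\infty$, gives the second. ∎

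These are the familiar Beurling–Deny conditions under which truncation reduces a quadratic form.

### 2.4. Exact Dominance for Two Samples

In the nonparametric problem, the ranks can play the part of the contrasts. Let $k=2$ and $N=n_1+n_2$, and fix $\varepsilon>0$. Put
$$\mathcal Y=\{y:0=y_0\le y_1\le\dots\le y_N=1\},\qquad R(y)=\prod_{j=1}^N[y_j-\varepsilon,\ y_{j-1}+\varepsilon].$$
Let $P_0$ be the law of $N$ uniform order statistics. Choose $y^*$ to maximize the continuous function $P_0(R(y))$ on the compact set $\mathcal Y$. It depends only on $N$ and $\varepsilon$.

Let $C^\varepsilon$ be the distribution function with mass $y_j^*-y_{j-1}^*$ at the $j$th pooled order statistic. This is a best invariant estimator of the kind considered, for expected Kolmogorov loss, by Friedman, Gelman and Phadia (1988). Define
$$F_1^\varepsilon=\mathbb F_1\vee C^\varepsilon,\qquad F_2^\varepsilon=\mathbb F_2\wedge C^\varepsilon.$$
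These are ordered distribution functions. They differ from (2.2) only in the masses given to the pooled observations.

**Theorem 2.2.** *Under (LR), for all $n_1,n_2$, all $\varepsilon>0$, and $i=1,2$,*
$$P(\|F_i^\varepsilon-F_i\|\le\varepsilon)\ge P(\|\mathbb F_i-F_i\|\le\varepsilon).$$
*The inequality also holds conditionally on the ranks.*

*Proof.* Transform the data by $F_1$, and let $u_1<\dots<u_N$ be the pooled order statistics. A step function with successive values $y_0,\dots,y_N$ and jumps at the $u_j$ lies within $\varepsilon$ of the identity if and only if $u\in R(y)$.

Condition on the set $J$ of ranks of the second sample. This fixes the vector $y$ representing $\mathbb F_1$, and $F_1^\varepsilon$ is represented by $y\vee y^*$. The conditional density of $u$ with respect to $P_0$ is proportional to $\prod_{j\in J}\Psi_2'(u_j)$, which is nondecreasing. The density of $P_0$ is constant on a set closed under $\vee$ and $\wedge$, so it is MTP$_2$. The first inequality in Lemma 1(ii) proves the case $i=1$.

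For $i=2$, transform by $F_2$. The first sample then has a nonincreasing density, and the second inequality in Lemma 1(ii) applies. ∎

### 2.5. Bounds for General Ordered Distributions

Let $\Gamma_n$ be the empirical distribution function of $n$ independent uniforms. Put $D_n^+=\sup_t(\Gamma_n(t)-t)$ and $\pi_n(\varepsilon)=P(D_n^+>\varepsilon)$. Massart (1990) proved that $\pi_n(\varepsilon)\le e^{-2n\varepsilon^2}$ whenever the right side is at most $1/2$.

**Theorem 2.3.** *Assume (2.1), and let $\varepsilon>0$.*

*(i) If $r\le i\le s$ and $F_r=F_s$, then*
$$P(\|\widehat F_i-F_i\|>\varepsilon+1/n_i)\le2\pi_{N_{r,i}}(\varepsilon)+2\pi_{N_{i,s}}(\varepsilon).$$

*(ii) This probability is always at most $\nu e^{-2n_i\varepsilon^2}$, where $\nu=3$ if $i\in\{1,k\}$ and $\nu=4$ otherwise.*

*(iii) If $k=2$ and $F_1=F_2$, then*
$$P(\|\widehat F_1-F_1\|>\varepsilon)\le\pi_{n_1}(\varepsilon)+\pi_{n_1+n_2}(\varepsilon).$$

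*Proof.* We first use the argument of Lévy's maximal inequality, in reversed time, to show that
$$P\Big(\max_{n\le N\le M}D_N^+>\varepsilon+1/n\Big)\le2\pi_n(\varepsilon). \tag{2.5}$$
The event that $N$ is the largest index with $D_N^+>\varepsilon+1/n$ is invariant under permutations of $U_1,\dots,U_N$. On this event, condition on the set of these $N$ values and on all later ones. Choose $t$ with $\Gamma_N(t)-t>\varepsilon+1/n$. Then $n\Gamma_n(t)$ is hypergeometric with mean $\mu=n\Gamma_N(t)$.

A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). Such a sum is at least $\lfloor\mu\rfloor$ with probability at least $1/2$ (Jogdeo and Samuels, 1968). Hence $D_n^+>\varepsilon$ with conditional probability at least $1/2$. Summing over $N$ gives (2.5).

The reflection $U\mapsto1-U$ gives the same bound for negative deviations, so (i) follows from (2.3). For (ii), take $r=s=i$ and use Massart's inequality; outside its range the claimed bound exceeds one. When $i=1$, the inequality $\widehat F_1\ge\mathbb F_1$ removes one factor of 2. The case $i=k$ is symmetric.

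For (iii), let $E$ and $E'$ be the events that $\mathbb F_1$ and $C_{1,2}$, respectively, exceed $F_1+\varepsilon$ somewhere. Their maximum does so with probability $P(E\cup E')$. It falls below $F_1-\varepsilon$ somewhere only if both functions do, and by reflection this has probability $P(E\cap E')$. The sum is $P(E)+P(E')$. ∎

## 3. Asymptotics

A *band* will mean a continuous function $c:[0,1]\to(0,\infty)$. Its coverage, when it is centered at an estimator $T$ of $F_i$, and its nominal level are
$$\Pi_i(T,c)=P\big(\sqrt{n_i}\,|T-F_i|\le c(F_i)\big),\qquad\gamma(c)=P(|B|\le c),$$
where $B$ is a Brownian bridge. Constant functions give the Kolmogorov bands. The function $a\mapsto\gamma(ac)$ is positive and log-concave on $(0,\infty)$, hence continuous. Thus $\Pi_i(\mathbb F_i,c)\to\gamma(c)$.

### 3.1. A Strong Approximation

Since the error process need not converge weakly, we approximate it directly. Let $\rho_n=\sqrt{(\log n)/n}$ for $n\ge3$.

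**Lemma 2.** *Let $G_1,G_2,\dots$ be continuous distribution functions on $[0,1]$ with $G_l(t)\le t$. Put*
$$C_N(t)=\frac1N\sum_{l\le N}1\{U_l\le G_l(t)\},\qquad\beta_N(t)=t-EC_N(t).$$
*The independent uniforms $U_l$ can be constructed together with independent Brownian bridges $B_l$, whose averages are denoted by $\bar B_N$, so that the following holds. With probability at least $1-K/n$, for all $N\ge n$,*
$$\|\bar B_N\|\le\rho_n,\qquad|C_N-t+\beta_N-\bar B_N|\le K\big(\rho_n\sqrt{\beta_N}+\rho_n^{3/2}\big). \tag{3.1}$$

*Proof.* By Theorem 4 of Komlós, Major and Tusnády (1975), there is a construction in which, for each $N\ge3$,
$$P\big(\|\Gamma_N-t-\bar B_N\|>K(\log N)^2/N\big)\le KN^{-2}.$$
Also $P(\|\bar B_N\|>\rho_N)\le2N^{-2}$.

The difference $\Gamma_N(t)-C_N(t)$ is the average of the independent indicators $1\{G_l(t)<U_l\le t\}$, and its mean is $\beta_N(t)$. Divide $[0,1]$ into $2N$ cells, on each of which $t+EC_N(t)$ increases by $1/N$. By Bernstein's inequality, outside an event of probability $KN^{-2}$,
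$$|\Gamma_N-C_N-\beta_N|\le K\big(\rho_N\sqrt{\beta_N}+\rho_N^2\big)$$
at all cell endpoints, and the increments of $\Gamma_N$ and $C_N$ over every cell are at most $K\rho_N^2$. Since $\beta_N$ varies by at most $1/N$ on a cell, the displayed bound extends to all $t$.

Finally, $(\log N)^2/N\le K\rho_N^{3/2}$, and $\rho_N\le\rho_n\le1$. Sum the exceptional probabilities over $N\ge n$. ∎

### 3.2. Simultaneous Dominance

The main result concerns the unmodified estimators (2.2).

**Theorem 3.1.** *Assume (LR). Let $i\in\{1,k\}$, $n=n_i\ge3$, and $\delta_n=n^{-1/4}(\log n)^{3/4}$. There is an absolute constant $K$ such that, for every band $c$ and every $\varepsilon>0$,*
$$\Pi_i(\widehat F_i,\ c+K\delta_n)\ge\Pi_i(\mathbb F_i,c)-K/n, \tag{3.2}$$
$$P(\|\widehat F_i-F_i\|\le\varepsilon)\ge P(\|\mathbb F_i-F_i\|\le\varepsilon)-K\delta_n. \tag{3.3}$$
*Consequently, for every band $c$,*
$$\liminf_{n\to\infty}\ \inf\ \Pi_i(\widehat F_i,c)\ge\gamma(c), \tag{3.4}$$
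*where the infimum is over $k$, the other sample sizes, and all distributions satisfying (LR). The same statements hold for Lo's estimator $\mathbb F_1\vee\mathbb F_2$ of $F_1$, provided $n_2\ge n_1$.*

*Proof.* Changing the signs of the data and reversing the indices preserves (LR), so we may take $i=1$. Transform by $F_1$, so that $F_j=\Psi_j$ and $\Psi_1(t)=t$. List the observations sample by sample and apply Lemma 2. With $N_s=N_{1,s}$,
$$\widehat F_1-t=\max_s(C_{N_s}-t).$$
Compare this with
$$T=\max_s(\bar B_{N_s}-\beta_{N_s}).$$

Work on the event (3.1), with $K\ge1$, and fix $t$. Since $\beta_{N_1}=0$, the first term of each maximum is at least $-2K\rho_n$. The $s$th term of each is at most $3K\rho_n-\beta_{N_s}(t)$. Indices with $\beta_{N_s}(t)>5K\rho_n$ can therefore be removed from both maxima. For the remaining indices, corresponding terms differ by at most a constant times $\rho_n^{3/2}$. As $\sqrt n\,\rho_n^{3/2}=\delta_n$, it follows that
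$$\sqrt n\,\|\widehat F_1-t-T\|\le K\delta_n,\qquad\sqrt n\,\|\mathbb F_1-t-\bar B_n\|\le K\delta_n \tag{3.5}$$
with probability at least $1-K/n$.

Now take $0=t_0<t_1<\dots<t_d<t_{d+1}=1$, and let $\Sigma$ be the covariance matrix of $(B(t_1),\dots,B(t_d))$. With $v_0=v_{d+1}=0$,
$$(\Sigma^{-1}v)_l=\frac{v_l-v_{l-1}}{t_l-t_{l-1}}-\frac{v_{l+1}-v_l}{t_{l+1}-t_l}.$$
So the off-diagonal entries of $\Sigma^{-1}$ are nonpositive. Moreover, $\Sigma^{-1}v\ge0$ whenever $v$ consists of the values of a concave function vanishing at 0 and 1. By (LR), $t-\Psi_j(t)$ is such a function.

Let $X_j$ be the average of the bridges belonging to sample $j$, minus $t-\Psi_j(t)$, evaluated at $t_1,\dots,t_d$. Theorem 2.1(i) applies with $w_j=n_j$ and $\theta_1=0$, and its vector $T_k$ consists of the values of $T$. Let the grid increase to a dense set. Continuity of the paths and of $c$ gives
$$P(\sqrt n\,|T|\le c)\ge\gamma(c)\quad\text{for every band }c. \tag{3.6}$$

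Combining (3.5) and (3.6) proves (3.2). It also proves (3.3), because $\|B\|$ has a bounded density. For (3.4), apply (3.2) to $(1-\eta)c$, let $n\to\infty$, and then let $\eta\downarrow0$.

For Lo's estimator write $\mathbb F_2=(N_2C_{N_2}-nC_n)/n_2$. Both coefficients are at most 2 in absolute value, and $\beta_{N_2}\le t-\Psi_2$. Hence $\mathbb F_2$ satisfies bounds of the form (3.1), with larger constants and with $t-\Psi_2$ in place of $\beta_N$. Repeat the argument using Theorem 2.1(ii). ∎

We next consider fixed distributions that either coincide or stay apart. Condition (LR) is not needed here.

**Corollary 1.** *Fix $k$ and distributions satisfying (2.1). Let the sample sizes tend to infinity, with ratios converging in $(0,\infty)$. Suppose that $r\le i\le s$, that $F_r=F_s$, and that $F_j(x)\ne F_i(x)$ whenever $j\notin[r,s]$ and $0<F_i(x)<1$. Then $\liminf\Pi_i(\widehat F_i,c)\ge\gamma(c)$ in each of the following cases.*

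*(i) $i\in\{r,s\}$, and $c$ is any band.*

*(ii) $r<i<s$, $c$ is constant, and $p^a+p^b\le1-p^3$, where*
$$p=e^{-2c^2},\qquad a=\lim N_{r,i-1}/n_i,\qquad b=\lim N_{i+1,s}/n_i.$$

*Proof.* (i) On the compact set $\{\eta\le F_i\le1-\eta\}$, the functions $F_j$ with $j\notin[r,s]$ are bounded away from $F_i$. By the Glivenko–Cantelli theorem, with probability tending to one no pooling occurs there across the ends of $[r,s]$. On that set $\widehat F_i$ then equals the estimator built from samples $r,\dots,s$ alone, to which (3.4) applies. By (2.3) and Donsker's theorem, the probability that the band fails outside this set has a limit superior that tends to zero with $\eta$.

(ii) By Theorem 2.3(i), the limit superior of the noncoverage probability is at most $2p^{1+a}+2p^{1+b}\le2p-2p^4$. Kolmogorov's series gives $1-\gamma(c)=2(p-p^4+p^9-\cdots)\ge2p-2p^4$. ∎

With equal sample sizes, (ii) covers every nominal level of at least 20%. At levels of 95% or more, it suffices that $a,b\ge1/5$.

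### 3.3. Distributions That Touch

For a fixed pair there is a complete answer. Let $k=2$, and suppose that $F_1$ is strictly increasing on $\{0<F_1<1\}$. Put $\Psi=F_2\circ F_1^{-1}$ and define the contact set
$$E=\{t\in(0,1):\Psi(t)=t\}.$$

**Theorem 3.2.** *Let $F_1\ge F_2$ be fixed as above, and let $n_1\to\infty$ with $n_1/(n_1+n_2)\to\lambda\in(0,1)$.*

*(i) The inequality $\liminf\Pi_1(\widehat F_1,c)\ge\gamma(c)$ holds for every band $c$ if and only if $E=\emptyset$ or $E=(0,1)$.*

*(ii) If $E$ is nonempty and has empty interior, then $\limsup\Pi_1(\widehat F_1,c)<\gamma(c)$ for every band $c$.*

*Proof.* The error of $\widehat F_1$ vanishes where $F_1\in\{0,1\}$. Extend $\Psi$ continuously to $[0,1]$. For independent bridges $B$ and $B'$, put
$$A=\lambda B+\sqrt{\lambda(1-\lambda)}\,B'\circ\Psi.$$
By Donsker's theorem and an almost sure representation, the error $\sqrt{n_1}(\widehat F_1-F_1)\circ F_1^{-1}$ differs uniformly by $o(1)$ from
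$$e_\kappa=B\vee\big(A-\kappa(t-\Psi)\big),\qquad\kappa=\frac{\sqrt{n_1}\,n_2}{n_1+n_2}\to\infty.$$
The continuous functions $e_\kappa$ decrease to a function $e_\infty$, equal to $B\vee A$ on $E$ and to $B$ elsewhere. Compactness gives $\sup(e_\kappa/c)\downarrow\sup(e_\infty/c)$. Interchanging suprema gives $\sup(-e_\kappa/c)\uparrow\sup(-e_\infty/c)$. Thus the weighted supremum error converges in distribution to
$$L_c=\max\Big\{\sup_{t\notin E}\frac{|B(t)|}{c(t)},\ \sup_{t\in E}\frac{|B(t)\vee A(t)|}{c(t)}\Big\},$$
and $\limsup\Pi_1(\widehat F_1,c)\le P(L_c\le1)$.

Under the hypothesis of (ii), the first supremum equals $\|B/c\|$. Choose $t_0\in E$. Given $B$, the variable $A(t_0)$ is normal with positive variance. Hence
$$P(L_c\le1)\le P\big(|B|\le c,\ A(t_0)\le c(t_0)\big)<\gamma(c).$$

Sufficiency in (i) follows from Corollary 1(i). If $E$ is neither empty nor $(0,1)$, it contains a point $t_0$ that is a limit of points outside $E$. For the bands $c_m(t)=1+m|t-t_0|$,
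$$P(L_{c_m}\le1)\le P(|B(t_0)|\le1,\ A(t_0)\le1)<P(|B(t_0)|\le1)=\lim_{m\to\infty}\gamma(c_m).$$
The second probability does not depend on $m$, so dominance fails for large $m$. ∎

The mechanism is simple. At an isolated contact point, pooling can create a new extreme error. It cannot remove an old one, because nearly the same error occurs just outside the contact set.

### 3.4. The Least Favorable Limit

Fix $k$ and $i$, and let $n_i\to\infty$ with $n_j/n_i\to w_j\in(0,\infty)$. For independent bridges $B_j$, put
$$A_{r,s}=\frac{\sum_{j=r}^s\sqrt{w_j}\,B_j}{\sum_{j=r}^sw_j},\qquad M^+=\max_{s\ge i}\sup_tA_{i,s}(t),\qquad M^-=\max_{r\le i}\sup_t\,(-A_{r,i}(t)).$$
The variable $M=M^+\vee M^-$ has a continuous law, since it is a maximum of finitely many variables with continuous laws.

**Theorem 3.3.** *(i) For every constant $c>0$,*
$$\lim\ \sup_{F_1\ge\dots\ge F_k}P\big(\sqrt{n_i}\,\|\widehat F_i-F_i\|>c\big)=P(M>c).$$

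*(ii) Let $\alpha_{\rm end}(c)$ and $\alpha_{\rm int}(c)$ be the suprema of $P(M>c)$ over $k$, the weights, and the end or interior indices $i$, respectively. Then*
$$\lim_{c\to\infty}\frac{\alpha_{\rm end}(c)}{P(\|B\|>c)}=\frac32,\qquad\lim_{c\to\infty}\frac{\alpha_{\rm int}(c)}{P(\|B\|>c)}=2.$$

*Proof.* (i) The upper bound follows from (2.3) with $r=s=i$ and Donsker's theorem.

For the lower bound, take disjoint finite sets $E^+,E^-\subset(0,1)$. Let $d^\pm(t)$ be the distance from $t$ to $E^\pm\cup\{0,1\}$. On $[0,1]$ define
$$F_j=t+\tfrac12d^-\quad(j<i),\qquad F_i=t,\qquad F_j=t-\tfrac12d^+\quad(j>i).$$
At a point of $E^+$, the functions $F_i,\dots,F_k$ coincide and the others are strictly larger. The normalized error there converges to $\max_{s\ge i}A_{i,s}$. At a point of $E^-$ it converges to $\min_{r\le i}A_{r,i}$. The convergence is joint over $E^+\cup E^-$. Letting both sets become dense gives the lower bound.

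(ii) Part (i) and Theorem 2.3(ii) give $\alpha_{\rm end}(c)\le3e^{-2c^2}$ and $\alpha_{\rm int}(c)\le4e^{-2c^2}$. Since $P(\|B\|>c)\sim2e^{-2c^2}$, only the lower bounds remain.

All values of the bridges are nonnegatively correlated, so they are associated (Pitt, 1982). The variable $M^+$ is increasing in these values and $M^-$ is decreasing. Approximating by finite grids, we get
$$P(M>c)\ge1-P(M^+\le c)\,P(M^-\le c). \tag{3.7}$$

Let $W(v,t)$ be the Kiefer process on $[0,1]^2$, the centered Gaussian process with covariance $(v\wedge v')(t\wedge t'-tt')$. The processes $A_{i,s}$, $s\ge i$, are jointly distributed as $W(1/(w_i+\dots+w_s),\cdot)$. By choosing the weights, $P(M^+>c)$ can therefore be brought arbitrarily close to $P(\sup W>c)$. For an interior index the same can be done for $M^-$ at the same time. For $i=1$, $P(M^->c)=e^{-2c^2}$. By (3.7), it is enough to show that
$$\liminf_{c\to\infty}e^{2c^2}P(\sup W>c)\ge2. \tag{3.8}$$

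Let $\mu$ be the maximum of $W(1,\cdot)$ and $\tau$ its location, so that $P(\mu>y)=e^{-2y^2}$. Given $W(1,\cdot)$, the path $W(\cdot,\tau)$ is a Brownian bridge from 0 to $\mu$ with variance parameter $\tau(1-\tau)$. If $\mu<c$, it crosses $c$ with probability
$$\exp\{-2c(c-\mu)/(\tau(1-\tau))\}.$$

Fix $\ell>0$ and $\eta\in(0,1)$. By Borell's inequality for Gaussian suprema,
$$P\big(\mu>c-\ell/(4c),\ 4\tau(1-\tau)<1-\eta\big)=o(e^{-2c^2}).$$
The density of $x=4c(c-\mu)$ is $e^{-2c^2}e^x(1+o(1))$, uniformly on $[0,\ell]$. The left side of (3.8) is therefore at least
$$1+\int_0^\ell e^{x-2x/(1-\eta)}\,dx.$$
Let $\eta\downarrow0$ and $\ell\to\infty$. ∎

Thus the quantiles of $M$ give the narrowest bands of nonrandom constant width, centered at $\widehat F_i$, that are asymptotically valid uniformly under (2.1).

## 4. Examples with Peakedness Ordered Distributions

Let $S_1,\dots,S_k$ be continuous distribution functions, symmetric about zero and listed in decreasing order of peakedness. The distribution functions $F_j=2S_j-1$ of the absolute values satisfy (2.1). Put $\widehat S_i=(1+\widehat F_i)/2$ on $[0,\infty)$ and extend by symmetry. Then
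$$\|\widehat S_i-S_i\|=\tfrac12\|\widehat F_i-F_i\|.$$
The same construction turns $\mathbb F_i$ into the symmetrized empirical distribution function of Schuster (1975). All the preceding comparisons therefore carry over, with Schuster's estimator as the competitor. For $k=2$, $\widehat S_1$ is the estimator $\widehat F^2_{n,m}$ of Rojo and Batún-Cutz (2009), and Lo's estimator becomes their $F^2_{n,m}$.

*Scale families.* The absolute values satisfy (LR) in the normal, Laplace and Cauchy scale families, which appear in the simulations of Rojo and Batún-Cutz. By Theorem 3.1, the band $\widehat F^2_{n,m}\pm0.68/\sqrt n$ has asymptotic coverage at least 95%, uniformly in $m$ and in the ratio of the scales. The same is true of $F^2_{n,m}$ when $m\ge n$. The gain can be appreciable. For equal distributions and $m=n$, Theorem 2.3(iii) bounds the limiting noncoverage of the first band by $0.025+0.025^2$, about half its nominal value.

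*Sib pairs.* The groups sharing two, one and no alleles have expected proportions $1/4$, $1/2$ and $1/4$. If the phenotypic differences are centered normal with ordered variances, Theorem 3.1 applies to the two outer groups. If the three distributions are equal, Corollary 1(ii) also applies to the middle group, with $a=b=1/2$, at every level of at least 60%.

*A reversal.* Let $F_1(x)=1-e^{-x}$ and $F_2=\Psi\circ F_1$, where
$$\Psi(t)=t-\tfrac1{100}\sin^2(2\pi t).$$
At $t=F_1(x)$ the density of $F_2$ is $(1-t)\Psi'(t)$. It is decreasing, because $(8\pi^2+2\pi)/100<1$. So $S_1$ and $S_2$ are symmetric, unimodal and ordered by peakedness. Their contact set is $\{1/2\}$. By Theorem 3.2(ii), with comparable sample sizes every band centered at $\widehat F^2_{n,m}$ asymptotically undercovers. This occurs although Kelly's theorem rules out any asymptotic loss at a fixed point.

## 5. Conclusions

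Under monotone likelihood ratios, the pointwise advantage of order restricted estimation extends asymptotically to the whole curve for the two end populations, whatever the number of samples and their relative sizes. The order constraint alone is not enough. For a fixed pair, under the conditions of Theorem 3.2, the advantage is lost precisely when the distribution functions meet and separate, which is the situation in which tightness was already known to fail. Theorem 3.3 gives the exact worst-case limit for Kolmogorov bands.

Three questions are not settled here. The first is whether Theorem 3.1 holds for interior populations. The second is whether Theorem 2.2 holds with equal pooling masses. The third is whether some other order respecting estimator achieves simultaneous dominance under (2.1) alone.
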